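\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,framed,tabularx,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\PV}{\Pi_{\rm V}}
\newcommand{\PA}{\Pi_{\rm A}}

\begin{document}

\title{Protected Input Sets for Sparse Networks with Fixed Weights:
A Sharp Dichotomy for Candidate Exclusion in Controllability Scoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Excluding candidate inputs from an $n$-node network can preserve
controllability and yet make the control energy exponential in $n$.
We determine how far this can be prevented by protecting a few nodes from
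exclusion.
For every real system matrix with out-degrees below $d$ and every integer
$D$, we construct one set of at most $n/D$ nodes such that every
controllable family of sparse inputs containing it has controllability
index at most $(d+1)D$.
Neither generic weights nor small separators are needed, and the order $dD$
is optimal.
For bounded integer weights, which cover the adjacency and Laplacian
matrices of all bounded-degree graphs, a dichotomy follows: any exclusion
that spares the protected set either destroys feasibility or raises the
optimal volumetric objective by only $\mathcal O(D\log D)$ per node.
The average-energy objective cannot be protected in advance, even with $n/8$
nodes.
Once the exclusion is known, however, readmitting $n/D$ nodes bounds the
worst-case energy by $\exp(\mathcal O(D^2))$, independently of $n$.
Both orders are optimal, and the quadratic exponent is attained by
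undirected trees that are controllable from a single node.
\end{abstract}

\section{Introduction}

The Kalman rank test decides whether a set of inputs controls a linear
network, but it does not measure the effort required. A network may pass the
test and still need an energy that is exponential in its size
\cite{pzb,olsh16}. The volumetric controllability score (VCS) and the
average-energy controllability score (AECS) account for effort by allocating
an actuation budget so as to optimize a function of the controllability
Gramian \cite{st24,sk25}.

Sato \cite{sato26} extended these scores to prescribed input directions and
studied the exclusion of candidates. He proved that the restricted problem
is feasible exactly when the retained inputs are controllable
\cite[Cor.~3]{sato26}. The size of the effect was examined on a ten-node
network, where exclusion moved the AECS more than the VCS. In a large
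network there are exponentially many exclusion patterns, and between the
harmless and the infeasible ones lie patterns that are feasible but useless.
We ask whether this intermediate regime can be removed by declaring a small
fraction of the nodes non-excludable.

The closest earlier results address parts of this question.
Pasqualetti, Zampieri, and Bullo \cite[Cor.~3.2]{pzb} showed that a stable
symmetric network with $k$ input nodes needs energy exponential in $n/k$.
Their upper bound \cite[Sec.~IV]{pzb} actuates every boundary node of a
partition into controllable clusters. For clusters of bounded size, this
cannot be done with an arbitrarily small fraction of the nodes of an
expander. Size-independent bounds are also known for special networks such
as chains and rings \cite{enyioha,bianchin}; see the survey
\cite[Sec.~3.5]{survey}.
Chen et al.\ \cite{chen} related energy to the longest control chain and
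observed that a few additional inputs can reduce it greatly.
The trade-off between the number of inputs and the controllability index, or
the chain length, has been studied for generic weights
\cite{pequito,alizadeh,index26}, which do not cover unweighted graphs or
their Laplacians. For a fixed matrix, index assignment
\cite[Prop.~1]{index26} and optimal actuator design \cite{trelat} permit
arbitrary dense input vectors. All of these works design or evaluate one
input configuration. Here a single set must serve every exclusion pattern.

This paper makes three contributions.
\begin{enumerate}
\item
For every sparse real matrix, we construct a protected set of at most $n/D$
nodes that bounds the controllability index of all exclusion patterns
simultaneously (Theorem~\ref{thm:index}). The bound is linear in $D$ and in
the degree, and this order is optimal.
\item
For bounded integer weights, every feasible pattern that spares this set
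loses only $\mathcal O(D\log D)$ per node in the VCS objective
(Theorem~\ref{thm:vcs}). A matching lower bound holds for every network that
can be controlled by $n/D$ inputs.
\item
For the AECS, no protected set can give such a guarantee on all networks
(Theorem~\ref{thm:noprotect}). Readmitting $n/D$ nodes after the exclusion
does give the energy bound $\exp(\mathcal O(D^2))$
(Theorem~\ref{thm:aecs}), and the exponent is optimal
(Theorem~\ref{thm:tree}). Thus the worst-case exponent in the
energy--input trade-off is quadratic in $n/k$, whereas the lower bound of
\cite{pzb} is linear.
\end{enumerate}

Section~\ref{sec:index} constructs the protected set.
Section~\ref{sec:scores} applies it to controllability scoring,
Section~\ref{sec:examples} gives the extremal networks, and
Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

{\it Notation:}
We write $[n]:=\{1,\ldots,n\}$, $e_i$ for the standard basis vectors, and
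$E_J$ for the matrix with columns $e_i$, $i\in J$. The symbol $\|\cdot\|$
denotes the Euclidean or spectral norm, and $\succeq$ the semidefinite
order. The eigenvalues of a symmetric matrix are
$\lambda_1\leq\cdots\leq\lambda_n$, and $\lambda_{\min}:=\lambda_1$.
Logarithms are natural. For $A\in\Real^{n\times n}$ and an input matrix $F$,
\begin{align*}
\cR_\ell(F)&:=\operatorname{Im}[F,AF,\ldots,A^{\ell-1}F],\\
G_\ell(F)&:=\textstyle\sum_{j=0}^{\ell-1}A^jFF^\top(A^\top)^j,\\
W_F&:=\textstyle\int_0^T\e^{At}FF^\top\e^{A^\top t}\,dt .
\end{align*}
The controllability index of $(A,F)$ is the least $\ell$ with
$\cR_\ell(F)=\Real^n$. The worst-case energy needed to reach a unit vector
at time $T$ is $1/\lambda_{\min}(W_F)$.

\section{Index reduction by a protected set}
\label{sec:index}

Let $A\in\Real^{n\times n}$, and let $B=[b_1,\ldots,b_m]$ collect the
candidate input directions. For a retained set $S\subseteq[m]$, the matrix
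$B_S$ has columns $b_i$, $i\in S$. We call $S$ \emph{feasible} if $(A,B_S)$
is controllable, and we consider the following problem.
\begin{framed}
\noindent
Find a small set $J\subseteq[n]$ and a depth $\ell$ independent of $n$ such
that $\cR_\ell(B_S)=\Real^n$ for every feasible $S\supseteq J$.
\end{framed}

\begin{assumption}
\label{ass:sparse}
We have $b_i=e_i$ for $i\in[n]$. Every column of $A$ has at most $d-1$
nonzero off-diagonal entries, and every $b_i$ has at most $d$ nonzero
entries.
\end{assumption}

Thus each node is a candidate, further sparse directions are allowed, and
the out-degrees are below $d$. Node-wise actuation is the case $m=n$. The
values of the nonzero entries are unrestricted.

\subsection{Relation to existing results}

Table~\ref{tab:related} lists the settings of the closest results. For
generic weights, the index can be shortened by cutting the paths and cycles
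that certify structural controllability. For fixed weights, cancellations
may invalidate such a certificate, and the argument below does not use one.

\begin{table}[t]
\centering
\caption{Comparison with closely related results.}
\label{tab:related}
\footnotesize
\begin{tabularx}{\linewidth}{@{}l X X@{}}
\hline
Reference & Setting & Conclusion\\
\hline
\cite[Cor.~3.2]{pzb} & Stable symmetric network & Lower bound on energy\\
\cite[Sec.~IV]{pzb} & Cluster boundaries actuated & Upper bound on energy\\
\cite{pequito,alizadeh} & Generic weights & Index or chain length\\
\cite[Prop.~1]{index26} & Unrestricted input vectors & Index\\
\cite[Cor.~3]{sato26} & Any exclusion & Feasibility\\
This paper & Fixed sparse weights, all exclusions at once &
Index; volume for integer weights\\
\hline
\end{tabularx}
\end{table}

\subsection{Construction of the protected set}

Algorithm~\ref{alg:protect} protects a node whenever that node contributes a
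full Krylov chain of length $D$. It depends only on $A$ and $D$. Selection
by Krylov chains and by rank increments is standard \cite{kailath,olsh14},
and the idea of regularizing a matrix by fixing a few coordinates resembles
pinning for sparse random matrices \cite{pinning}. The new point is what the
stopping condition implies.

\begin{algorithm}[t]
\caption{Protected set}
\label{alg:protect}
\textbf{Input:} $A\in\Real^{n\times n}$ and an integer $D\geq1$.
\begin{algorithmic}[1]
\STATE Set $J:=\emptyset$ and $R:=\{0\}$.
\FOR{$i=1,\ldots,n$}
\IF{$e_i,Ae_i,\ldots,A^{D-1}e_i$ are linearly independent modulo $R$}
\STATE Set $J\leftarrow J\cup\{i\}$ and $R\leftarrow R+\cR_D(e_i)$.
\ENDIF
\ENDFOR
\RETURN $J$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:greedy}
The output satisfies $|J|\leq n/D$. For every $i\in[n]$, there is a nonzero
polynomial $\pi_i$ of degree at most $D-1$ such that
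$\pi_i(A)e_i\in\cR_D(E_J)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:index}.
\end{proof}

\subsection{A uniform bound on the controllability index}

The least common multiple of all the $\pi_i$ can have degree of order $n$.
However, each column of the pencil $[\xi I-A,\,B_S]$ involves at most $d$
nodes. Its coefficient in a polynomial identity can therefore be reduced
modulo a product of only $d$ of the $\pi_i$. This gives the main result of
the section.

\begin{theorem}
\label{thm:index}
Let Assumption~\ref{ass:sparse} hold, and let $J$ be the output of
Algorithm~\ref{alg:protect}. For every $S$ with $J\subseteq S\subseteq[m]$,
\begin{align}
\cR_{(d+1)D}(B_S)=\cR_n(B_S).
\label{eq:saturation}
\end{align}
In particular, every feasible $S\supseteq J$ has controllability index at
most $(d+1)D$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:index}.
\end{proof}

In discrete time, any state that can be reached at all is thus reached
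within $(d+1)D$ steps. In continuous time, the worst-case energy of a
feasible $S\supseteq J$ is $\mathcal O(T^{1-2(d+1)D})$ as $T\to0$, by
Seidman's theorem \cite{seidman}. The product $dD$ cannot be improved, even
if $J$ may depend on the retained inputs.

\begin{proposition}
\label{prop:indexsharp}
For $d\geq2$ and $D\geq4$, there are arbitrarily large networks satisfying
Assumption~\ref{ass:sparse} with $m=n$, and feasible sets $S_0$, such that
$S_0\cup J$ has index at least $dD/32$ for every $J$ with $|J|\leq n/D$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:index}.
\end{proof}

\subsection{From the index to the Gramian}

The next estimate transfers information from $G_\ell(F)$ to the
continuous-time Gramian. It holds for each eigenvalue separately, which
matters because $G_\ell(F)$ may have a few exponentially small eigenvalues.
For $a\geq2$ and $T>0$, define
\begin{align*}
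h&:=\min\{T,1/(2a)\},\qquad \tau:=a^2T\e^{2aT},\\
\Lambda_\ell&:=8\ell\log(8\ell)+4\ell\log(2/h)+2\log(2+\tau).
\end{align*}

\begin{lemma}
\label{lem:compare}
If $\|A\|\leq a$ and $\|F\|\leq a$, then, for all $\ell\geq1$ and $i\in[n]$,
\begin{align}
\lambda_i(W_F)\geq\e^{-\Lambda_\ell}\,\lambda_i(G_\ell(F))^2 .
\label{eq:compare}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:compare}.
\end{proof}

\section{Candidate Exclusion in Controllability Scoring}
\label{sec:scores}

\subsection{The price of exclusion}

Fix $T>0$. An allocation $p$ in the simplex $\Delta_m$ has Gramian
$W(p):=\sum_ip_iW_{b_i}$. The VCS and the AECS minimize
\begin{align*}
f_{\rm V}(p):=-\log\det W(p),\qquad f_{\rm A}(p):=\tr W(p)^{-1},
\end{align*}
respectively, over allocations with $W(p)\succ O$. Excluding the candidates
outside $S$ restricts $p$ to the face
$C_S:=\{p\in\Delta_m\mid p_i=0\text{ for }i\notin S\}$. For feasible $S$,
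let $f^\star_{\rm V}(S)$ and $f^\star_{\rm A}(S)$ be the optimal values on
$C_S$; they are attained by \cite[Thm.~4 and Cor.~3]{sato26}. We measure the
loss by
\begin{align*}
\PV(S):=\frac{f^\star_{\rm V}(S)-f^\star_{\rm V}([m])}{n},\qquad
\PA(S):=\log\frac{f^\star_{\rm A}(S)}{f^\star_{\rm A}([m])}.
\end{align*}
Both prices are nonnegative. We abbreviate $W_{B_S}$ to $W_S$.

\begin{assumption}
\label{ass:integer}
The matrices $A$ and $B$ have integer entries, no $b_i$ is zero, and
$\|A\|,\|B\|\leq a$ for an integer $a\geq2$.
\end{assumption}

Under this assumption, the sparsity conditions in
Assumption~\ref{ass:sparse} hold with $d=a^2+1$, and we use this value from
now on. Constants $c_1,c_2,\ldots$ depend only on $a$ and $T$.

\begin{remark}
For $w>0$, replacing $(A,T)$ by $(wA,T/w)$ divides every Gramian by $w$ and
preserves both prices. Hence the results cover weights that are bounded
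integer multiples of a common unit. This includes adjacency and Laplacian
dynamics on every bounded-degree graph or digraph, as well as the example in
\cite[Sec.~IV]{sato26}. No stability or normality is assumed.
\end{remark}

\begin{lemma}
\label{lem:reference}
Under Assumptions~\ref{ass:sparse} and \ref{ass:integer},
\begin{align}
n\log(n/\tau)&\leq f^\star_{\rm V}([m])\leq n\log(n\e^{2aT}/T),
\label{eq:refV}\\
n^2/\tau&\leq f^\star_{\rm A}([m])\leq n^2\e^{2aT}/T.
\label{eq:refA}
\end{align}
Moreover, every feasible $S$ satisfies
\begin{align}
\PV(S)&\leq\log(a^2\tau)-n^{-1}\log\det W_S,\label{eq:priceV}\\
\PA(S)&\leq\log(a^2\tau)-\log\lambda_{\min}(W_S).\label{eq:priceA}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:vcs}.
\end{proof}

\subsection{A dichotomy for the VCS}

Theorem~\ref{thm:index} makes $G_\ell(B_S)$ positive definite at a depth
independent of $n$. Since this matrix is integral, its determinant is at
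least one. The use of an integer determinant to limit the number of small
eigenvalues goes back to L\"uck \cite{lueck}.

\begin{theorem}
\label{thm:vcs}
Let Assumptions~\ref{ass:sparse} and \ref{ass:integer} hold, let $D\geq2$,
and let $J$ be the output of Algorithm~\ref{alg:protect}. Every
$S\supseteq J$ is either infeasible or satisfies
\begin{align}
\PV(S)\leq c_1D\log D,\quad \det W_S\geq\e^{-c_1nD\log D}.
\label{eq:dichotomy}
\end{align}
In the latter case, for each $\theta\in(0,1]$, at most $\theta n$
eigenvalues of $W_S$ are smaller than $\exp(-c_1D(\log D+1/\theta))$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:vcs}.
\end{proof}

After $J$ has been protected, the rank test alone therefore certifies a
size-independent volumetric price. The following bound shows that the order
in \eqref{eq:dichotomy} is correct. Its proof adapts the dimension count of
\cite[Thm.~3.1]{pzb} to allocations.

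\begin{proposition}
\label{prop:vcssharp}
Under Assumptions~\ref{ass:sparse} and \ref{ass:integer}, every feasible $S$
and every integer $0\leq j\leq n/(2|S|)$ satisfy
\begin{align*}
\PV(S)\geq\log\frac{j!}{(aT)^j}-\log(2a^2)-4aT.
\end{align*}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:vcs}.
\end{proof}

Suppose that the network has a feasible set $S_0$ with $|S_0|\leq n/D$. For
any $J$ with $|J|\leq n/D$, taking $j=\lfloor D/4\rfloor$ gives
$\PV(S_0\cup J)\geq(\frac14-o(1))D\log D$ as $D\to\infty$. Without
protection, a feasible singleton has a price of order at least $n\log n$.

\subsection{Readmission for the AECS}

Theorem~\ref{thm:vcs} permits a small subspace of very expensive directions,
and one such direction can dominate $f_{\rm A}$. Once $S$ is known, this
subspace can be identified and covered by a few more nodes.

\begin{theorem}
\label{thm:aecs}
In the setting of Theorem~\ref{thm:vcs}, for every feasible $S\supseteq J$
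there is $J'\subseteq[n]$ with $|J'|\leq n/D$ such that
\begin{align*}
\lambda_{\min}(W_{S\cup J'})\geq\e^{-c_2D^2},\qquad
\PA(S\cup J')\leq c_2D^2 .
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:aecs}.
\end{proof}

The set $J'$ is obtained from one eigendecomposition and the deterministic
selection procedure of \cite{bdm}. Starting from an arbitrary feasible set,
the two steps together add at most $2n/D$ nodes.

\section{Extremal Networks}
\label{sec:examples}

Theorem~\ref{thm:aecs} is weaker than Theorem~\ref{thm:vcs} in two respects:
the added nodes depend on $S$, and the order is $D^2$. Two node-wise
constructions show that both features are necessary.

\subsection{The AECS cannot be protected in advance}

The first network is built on a graph that retains a long path after any
half of its edges is removed \cite{alonchung}. Excluding the nodes that
represent this path creates one nearly uncontrollable direction.

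\begin{theorem}
\label{thm:noprotect}
There are absolute constants $a$ and $c>0$, and arbitrarily large networks
satisfying Assumptions~\ref{ass:sparse} and \ref{ass:integer} with $m=n$,
with the following property. For every $J$ with $|J|\leq n/8$, there is a
feasible $S\supseteq J$ such that
\begin{align*}
\PA(S)\geq cn-c_3,\qquad \PV(S)\leq c_3 .
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:noprotect}.
\end{proof}

The greater sensitivity of the AECS seen in \cite{sato26} thus has a
worst-case counterpart for the optimal values.

\subsection{The quadratic exponent is optimal}

The second network contains blocks with an eigenvalue of magnitude at most
$2^{1-s}$. The eigenvector decays by roughly this factor at each of $s$
consecutive nodes. A similar compounding of scales produces the small
eigenvalue gaps of integer matrices in \cite{gaps}.

\begin{theorem}
\label{thm:tree}
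For all integers $s\geq3$ and $k\geq1$, there is an undirected tree on
$n=12sk$ nodes, with degrees at most three and weights in $\{1,2\}$, whose
adjacency matrix has norm at most three and is controllable from one node.
Every feasible $S$ with $|S|\leq k$ satisfies
\begin{align*}
\lambda_{\min}(W_S)&\leq2T^3\e^{6T}4^{-s(s-2)},\\
\PA(S)&\geq s(s-2)\log4-\log(288s^2T^2\e^{12T}).
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tree}.
\end{proof}

For $k\geq2$, apply Theorem~\ref{thm:aecs} with $D=48s$ to the union of $J$
and the single controlling node. The resulting set has at most $1+k/2\leq k$
elements. Hence the best choice of $k$ input nodes in this tree has
worst-case energy $\exp(\Theta((n/k)^2))$ as $n/k\to\infty$, and $D^2$ in
Theorem~\ref{thm:aecs} cannot be replaced by $o(D^2)$.

\section{Conclusions}
\label{sec:conclusion}

\subsection{Summary}

In every sparse network, one set of at most $n/D$ nodes bounds the
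controllability index of all feasible exclusion patterns by a multiple of
$D$. For bounded integer weights, the same set bounds the volumetric price
by $\mathcal O(D\log D)$. The average and worst-case energies require a
second set chosen after the exclusion, and their logarithmic price is then
$\mathcal O(D^2)$. All three orders are optimal.

\subsection{Extensions and limitations}

Applying the results to $A^\top$ gives the corresponding statements for the
loss of sensors.

Hubs and nonintegral weights are allowed if they are confined to a small set
$H$ of rows. Suppose that $A_0:=(I-E_HE_H^\top)A$ satisfies both assumptions,
and let $S\supseteq H$. Then $A=A_0+B_SK$ with $\|K\|\leq\|A\|$, so $A$ and
$A_0$ have the same feasible sets containing $H$. If $u$ drives the
$A_0$-system from zero along $z$, then $u-Kz$ drives the $A$-system along
$z$, and $\|z\|_{L^2}\leq aT\e^{aT}\|u\|_{L^2}$. Comparing minimum energies
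gives
\begin{align*}
W_S[A]\succeq(1+aT\e^{aT}\|A\|)^{-2}\,W_S[A_0].
\end{align*}
Thus, when $H$ is protected as well, the Gramian bounds in
Theorems~\ref{thm:vcs} and \ref{thm:aecs} persist up to this factor per
eigenvalue.

Some restriction on the weights is necessary for these two theorems.
Replacing $A$ by $wA$ amounts to replacing $T$ by $wT$, so
Proposition~\ref{prop:vcssharp} gives $\PV(S)\to\infty$ as $w\to0$ whenever
$|S|\leq n/2$. We have not optimized the dependence of the constants on $a$
and $T$, and we have assumed that any node may be protected or readmitted.

\appendix

\subsection{Proofs of Lemma~\ref{lem:greedy}, Theorem~\ref{thm:index}, and
Proposition~\ref{prop:indexsharp}}
\label{app:index}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Throughout the algorithm, $R=\cR_D(E_J)$, and each selected node increases
$\dim R$ by $D$. Hence $D|J|\leq n$. For $i\in J$, take $\pi_i=1$. For
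$i\notin J$, the failed test gives a nontrivial combination of
$e_i,\ldots,A^{D-1}e_i$ in the current $R$, which is contained in the final
one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
Put $F:=B_S$, $\nu:=d(D-1)$, and $M(\xi):=[\xi I-A,\,F]$. Each column $M_c$
has degree at most one, and the set $I_c$ of its nonzero entries has at most
$d$ elements. Define the linear map
\begin{align*}
\operatorname{ev}:\Real[\xi]^n\to\Real^n,\qquad
\operatorname{ev}\Bigl(\sum_j\xi^jz_j\Bigr):=\sum_jA^jz_j .
\end{align*}
It annihilates $(\xi I-A)z(\xi)$ for every polynomial vector $z$. It also
satisfies $\operatorname{ev}(\varphi(\xi)v)=\varphi(A)v$ for scalar
polynomials $\varphi$ and constant vectors $v$.

Let $x=\sum_jA^jFw_j\in\cR_n(F)$. Since $\xi I-A$ divides $\xi^jI-A^j$,
there are scalar polynomials $u_c$ with
\begin{align*}
x=\sum_cu_c(\xi)M_c(\xi).
\end{align*}
For each column, let $\rho_c:=\prod_{i\in I_c}\pi_i$, with $\pi_i$ from
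Lemma~\ref{lem:greedy}. Then $\rho_c\neq0$ and $\deg\rho_c\leq\nu$. Write
$u_c=\rho_cv_c+r_c$, where $r_c=0$ or $\deg r_c<\deg\rho_c$. This gives
\begin{align}
x-\sum_cr_cM_c=\sum_c\rho_cv_cM_c .
\label{eq:division}
\end{align}
Only columns with $i\in I_c$ contribute to the $i$th entry on the right, and
$\pi_i$ divides $\rho_c$ for each of them. That entry therefore equals
$z_i\pi_i$ for a polynomial $z_i$. The left side of \eqref{eq:division} has
degree at most $\nu$, so $\deg z_i\leq\nu$.

Apply $\operatorname{ev}$ to \eqref{eq:division}. The columns of $\xi I-A$
are annihilated. Indexing the other columns by $c\in S$, we obtain
\begin{align*}
x=\sum_{c\in S}r_c(A)b_c+\sum_{i=1}^nz_i(A)\pi_i(A)e_i .
\end{align*}
The first sum lies in $\cR_{\nu+D}(F)$. Since $\pi_i(A)e_i\in\cR_D(E_J)$,
the second lies in $\cR_{\nu+D}(E_J)$, which is contained in
$\cR_{\nu+D}(F)$ because $J\subseteq S$. As $\nu+D\leq(d+1)D$, this proves
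one inclusion in \eqref{eq:saturation}. The other is the Cayley--Hamilton
theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:indexsharp}]
Let $L:=\lfloor D/4\rfloor\geq D/8$. Take a root with $d-1$ outgoing
directed paths of $L$ nodes each, unit edge weights, and pairwise distinct
diagonal entries. The left eigenvector for the eigenvalue $A_{ii}$ is
supported on the path from the root to $i$. On that path it satisfies
$z_j=z_{j'}/(A_{ii}-A_{jj})$, where $j'$ is the successor of $j$. It is
therefore nonzero at the root, and the root is feasible by the
Popov--Belevitch--Hautus (PBH) test.

Take any number of disjoint copies, and let $S_0$ be the set of roots. If
$|J|\leq n/D$, some copy contains at most $(1+(d-1)L)/D\leq(d-1)/2$ nodes of
$J$. Let $U$ consist of its root and those of its paths that avoid $J$. No
edge enters $U$, and its root is its only input. The projection of
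$\cR_\ell(B_{S_0\cup J})$ onto the coordinates in $U$ thus has dimension at
most $\ell$. The index is at least $|U|\geq(d-1)L/2\geq dD/32$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:compare}}
\label{app:compare}

\begin{proof}
Fix an integer $N\geq\ell$, and set $Q:=2N^2/h\geq4a\geq8$. A real
polynomial $\varphi$ of degree less than $N$ satisfies
\begin{align*}
\max_{[0,h]}|\varphi'|\leq Q\max_{[0,h]}|\varphi|,\qquad
\max_{[0,h]}\varphi^2\leq\frac Q2\int_0^h\varphi^2 .
\end{align*}
The first bound is Markov's inequality \cite{be}. The second follows from
the Legendre expansion and $\sum_{j<N}(2j+1)=N^2$. Consequently,
\begin{align}
\sum_{j<\ell}\varphi^{(j)}(0)^2\leq Q^{2\ell-1}\int_0^h\varphi^2 .
\label{eq:markov}
\end{align}

Let $\|x\|=1$ and $y(t):=F^\top\e^{A^\top t}x$. Let $P$ be the Taylor
polynomial of $y$ at zero of degree $N-1$. Since $ah\leq1/2$, we have
$\|y-P\|\leq2a\,2^{-N}$ on $[0,h]$, and hence
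\begin{align*}
\int_0^h\|P\|^2\leq2x^\top W_Fx+4a\,4^{-N}.
\end{align*}
Also, $x^\top G_\ell(F)x=\sum_{j<\ell}\|P^{(j)}(0)\|^2$. Applying
\eqref{eq:markov} to each component of $P$ yields
\begin{align*}
G_\ell(F)\preceq Q^{2\ell}\,(W_F+4^{-N}I).
\end{align*}

Fix $i$, and put $g:=\lambda_i(G_\ell(F))$ and $w:=\lambda_i(W_F)$. By
monotonicity of eigenvalues, $g\leq(2N^2/h)^{2\ell}(w+4^{-N})$ for every
$N\geq\ell$. We may assume $g>0$, and letting $N\to\infty$ then shows $w>0$.
Choose $u:=\max\{0,-\log w\}$ and $N:=\ell+\lceil u\rceil$. Since
$w\leq\|W_F\|\leq\tau$, we have $w+4^{-N}\leq(2+\tau)\e^{-u}$. Therefore,
\begin{align*}
\log g\leq2\ell\log\frac2h+4\ell\log(\ell+1+u)+\log(2+\tau)-u .
\end{align*}
The tangent bound $\log z\leq\log(8\ell)+z/(8\ell)-1$ gives
$4\ell\log(\ell+1+u)\leq4\ell\log(8\ell)+u/2$. Thus
$2\log g\leq\Lambda_\ell-u$, and $w\geq\e^{-u}\geq\e^{-\Lambda_\ell}g^2$.
\end{proof}

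\subsection{Proofs of Lemma~\ref{lem:reference}, Theorem~\ref{thm:vcs}, and
Proposition~\ref{prop:vcssharp}}
\label{app:vcs}

\begin{proof}[Proof of Lemma~\ref{lem:reference}]
Every $p\in\Delta_m$ satisfies $\tr W(p)\leq\tau$. The inequalities between
the arithmetic, geometric, and harmonic means give the lower bounds in
\eqref{eq:refV} and \eqref{eq:refA}. The uniform allocation on $[n]$ has
$W(p)\succeq(T\e^{-2aT}/n)I$, which gives the upper bounds.

The columns of $B$ are nonzero integer vectors, so
$|S|\leq m\leq\tr(BB^\top)\leq a^2n$. The uniform allocation on $S$ has
Gramian $W_S/|S|$. Comparing its objective values with the two lower bounds
proves \eqref{eq:priceV} and \eqref{eq:priceA}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vcs}]
Let $S\supseteq J$ be feasible, and set $\ell:=(d+1)D$ and
$G:=G_\ell(B_S)$. By Theorem~\ref{thm:index}, the integer matrix $G$ is
positive definite. Hence
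\begin{align*}
\det G\geq1,\qquad
\|G\|\leq\sum_{j=1}^{\ell}a^{2j}\leq\Gamma:=a^{2\ell+1}.
\end{align*}
Multiplying \eqref{eq:compare} over $i$ gives
$\det W_S\geq\e^{-n\Lambda_\ell}$. Since $\Lambda_\ell=\mathcal O(D\log D)$,
\eqref{eq:priceV} proves \eqref{eq:dichotomy}.

If $q$ eigenvalues of $G$ are below $\Gamma^{-1/\theta}$, then
$1\leq\det G\leq\Gamma^{n-q/\theta}$. Therefore,
\begin{align}
\#\{i\mid\lambda_i(G)<\Gamma^{-1/\theta}\}\leq\theta n .
\label{eq:count}
\end{align}
For all other indices, \eqref{eq:compare} gives
$\lambda_i(W_S)\geq\e^{-\Lambda_\ell}\Gamma^{-2/\theta}$, which proves the
last assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vcssharp}]
Put $\eta:=(aT)^j/j!$ and $q:=\lceil n/2\rceil$. Since
$\dim\cR_j(B_S)\leq n/2$, there is an orthonormal basis whose first $q$
vectors are orthogonal to $\cR_j(B_S)$. For $i\in S$ and $t\leq T$, the
projection of $\e^{At}b_i$ onto their span has norm at most $a\eta\e^{aT}$,
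because the first $j$ Taylor terms project to zero.

Let $p\in C_S$. In this basis, the first $q$ diagonal entries of $W(p)$ sum
to at most $\tau\eta^2$, and all of them sum to at most $\tau$. Divide the
first $q$ entries by $\eta^2$. Hadamard's inequality and the
arithmetic--geometric mean inequality then give
$\det W(p)\leq\eta^{2q}(2\tau/n)^n$. If $\eta\leq1$, this implies
$\det W(p)\leq(2\tau\eta/n)^n$. If $\eta>1$, the same bound follows from
$\tr W(p)\leq\tau$. The upper bound in \eqref{eq:refV} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:aecs}}
\label{app:aecs}

We use the dual-set spectral sparsification lemma of Boutsidis, Drineas, and
Magdon-Ismail \cite[Sec.~3]{bdm}, which builds on \cite{bss}. With the
standard basis as the second set, it reads as follows. If
$v_1,\ldots,v_n\in\Real^q$ satisfy $\sum_iv_iv_i^\top=I$ and $q<r\leq n$,
then there are weights $\omega_i\geq0$, at most $r$ of them nonzero, with
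\begin{align}
\sum_i\omega_iv_iv_i^\top\succeq\Bigl(1-\sqrt{\tfrac qr}\Bigr)^2I,\quad
\max_i\omega_i\leq\Bigl(1+\sqrt{\tfrac nr}\Bigr)^2 .
\label{eq:bdm}
\end{align}

\begin{proof}
Keep $\ell$, $G$, and $\Gamma$ from the proof of Theorem~\ref{thm:vcs}, and
put $\delta:=\Gamma^{-8D}$. Let $V$ be the span of the eigenvectors of $G$
with eigenvalues below $\delta$. By \eqref{eq:count},
$q:=\dim V\leq n/(8D)$.

If $q=0$, take $J':=\emptyset$. Otherwise, $r:=\lfloor n/D\rfloor$ satisfies
$r\geq8q$ and $n/r\leq2D$. Apply \eqref{eq:bdm} to the rows of a matrix
whose columns are an orthonormal basis of $V$, and let $J'$ be the support
of $\omega$. The two constants in \eqref{eq:bdm} are at least $1/4$ and at
most $8D$, respectively. In either case, $|J'|\leq n/D$ and
\begin{align*}
\|x_1\|\leq\sqrt{32D}\,\|E_{J'}^\top x_1\|\qquad(x_1\in V).
\end{align*}

Let $G':=G_\ell(B_{S\cup J'})$, so that $G'\succeq G$ and
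$G'\succeq E_{J'}E_{J'}^\top$. Write $x=x_1+x_2$ with $x_1\in V$ and
$x_2\perp V$, and put $\sigma:=(x^\top G'x)^{1/2}$. Then
$\|x_2\|\leq\delta^{-1/2}\sigma$ and $\|E_{J'}^\top x\|\leq\sigma$. Since
$\delta\leq1$,
\begin{align*}
\|x\|\leq\sqrt{32D}\,(\sigma+\|x_2\|)+\|x_2\|\leq13\sqrt{D/\delta}\,\sigma .
\end{align*}
Thus $\lambda_{\min}(G')\geq\delta/(169D)$, and Lemma~\ref{lem:compare}
gives
\begin{align*}
-\log\lambda_{\min}(W_{S\cup J'})
\leq\Lambda_\ell+16D\log\Gamma+2\log(169D).
\end{align*}
The right side is $\mathcal O(D^2)$. The bound on $\PA$ follows from
\eqref{eq:priceA}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noprotect}}
\label{app:noprotect}

\begin{proof}
By the theorem of Alon and Chung \cite{alonchung}, there are absolute
constants $\Delta$ and $K$ with the following property. For every $L\geq1$,
some graph $(\mathcal V,\mathcal E)$ has at most $KL$ vertices and degrees
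at most $\Delta$, and every set of at least half of its edges contains a
path with $2L$ edges. We discard isolated vertices.

The network has one node for each $u\in\mathcal V$ and one for each ordered
pair $(u,v)$ with $\{u,v\}\in\mathcal E$. Its autonomous dynamics are
\begin{align*}
\dot x_u=0,\qquad \dot x_{(u,v)}=2x_u-x_v .
\end{align*}
Then $A^2=O$. The absolute row sums are at most $3$ and the absolute column
sums at most $3\Delta$, so $\|A\|\leq3\sqrt\Delta$. Moreover,
$2L\leq n\leq(1+\Delta)KL$ and $n\leq4|\mathcal E|$.

Let $|J|\leq n/8\leq|\mathcal E|/2$. At least half of the edges have neither
orientation in $J$, and these edges contain a path
$u_{-L},\ldots,u_0,\ldots,u_L$. Let $Z$ consist of the nodes
$z_j^+:=(u_{j-1},u_j)$ and $z_j^-:=(u_{1-j},u_{-j})$ for $j\in[L]$. Its
complement $S$ contains $J$ and $\mathcal V$.

The rows of $A$ indexed by $Z$ are supported on $\mathcal V$. They are
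linearly independent, since each one, taken in order of increasing $j$,
involves a new vertex $u_{\pm j}$. Hence $\cR_2(B_S)=\Real^n$. Thus $S$ is
feasible and $\det G_2(B_S)\geq1$. Lemma~\ref{lem:compare} and
\eqref{eq:priceV} give $\PV(S)\leq\Lambda_2+\log(a^2\tau)$.

Set $y:=\sum_{j=1}^L2^{-j}(e_{z_j^+}-e_{z_j^-})$. Then $\|y\|^2\geq1/2$, the
vector $y$ vanishes on $S$, and telescoping gives
\begin{align*}
A^\top y=2^{-L}(e_{u_{-L}}-e_{u_L}).
\end{align*}
Since $\e^{At}=I+tA$, every $p\in C_S$ satisfies
$y^\top W(p)y\leq T^34^{-L}/3$. Therefore $f^\star_{\rm A}(S)\geq4^L/T^3$,
and \eqref{eq:refA} yields
\begin{align*}
\PA(S)\geq L\log4-2\log n-2\log T-2aT .
\end{align*}
The claim follows from $L\geq n/((1+\Delta)K)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tree}}
\label{app:tree}

\begin{proof}
A block consists of a path $v_1,\ldots,v_{4s}$, called its spine, and one
leaf attached to each of the first $s$ and the last $s$ spine nodes. The
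edges $v_{s+2j}v_{s+2j+1}$, $j=1,\ldots,s-1$, have weight two, and all other
edges have weight one. Join $2k$ blocks in series by unit edges from
$v_{4s}$ in one block to $v_1$ in the next. The resulting tree has $12sk$
nodes. Its adjacency matrix $A$ has row sums at most three, so $\|A\|\leq3$.

\emph{Controllability.}
The leaf edges and the edges $v_{s+2j-1}v_{s+2j}$, $j\in[s]$, form a perfect
matching. A tree has at most one perfect matching, and only perfect
matchings contribute to its determinant. Hence $A$ and the matrix $A_{\rm b}$
of one block are nonsingular.

Suppose that an eigenvector of $A$ vanishes on an initial segment of the
joined spine. Its eigenvalue is nonzero, so it also vanishes on the leaves
attached to that segment. The eigenvalue equation at the last node of the
segment then forces it to vanish at the next spine node. By induction, no
eigenvector vanishes at the first spine node, and that node is feasible by
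the PBH test.

\emph{A localized eigenvector.}
On one block, let $x(v_{s+2j-1}):=(-1/2)^{j-1}$ for $j\in[s]$, let $x$ equal
$-1$ at the leaf of $v_s$, and let it vanish elsewhere. The only nonzero
entry of $A_{\rm b}x$ is at $v_{3s}$ and has modulus $2^{1-s}$. Since
$\|x\|\geq1$, the matrix $A_{\rm b}$ has a unit eigenvector $y$ whose
eigenvalue satisfies $0<|\lambda|\leq2^{1-s}$. Eliminating the leaves gives
\begin{align*}
(\lambda-\lambda^{-1})\,y(v_j)=y(v_{j-1})+y(v_{j+1})\qquad(j\in[s]),
\end{align*}
with $y(v_0):=0$. For $s\geq3$, we have
$|\lambda-\lambda^{-1}|\geq2^{s-2}+1$. Induction gives
$|y(v_{j+1})|\geq2^{s-2}|y(v_j)|$ for $j\in[s]$, and hence
$|y(v_1)|\leq2^{-s(s-2)}$. The same argument from the other end gives the
same bound for $|y(v_{4s})|$.

\emph{The energy bound.}
If $|S|\leq k$, at least $k$ blocks avoid $S$. Let
$Y\in\Real^{n\times k}$ have as its columns the copies of $y$ on $k$ such
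blocks. Then $Y^\top Y=I$ and $B_S^\top Y=O$. Each column of $AY-\lambda Y$
is supported on the adjacent end nodes of the neighboring blocks, and these
supports are disjoint. Thus
\begin{align*}
\|AY-\lambda Y\|\leq\zeta:=\sqrt2\,2^{-s(s-2)} .
\end{align*}
The identity
\begin{align*}
\e^{At}Y-\e^{\lambda t}Y
=\int_0^t\e^{A(t-t')}(AY-\lambda Y)\e^{\lambda t'}\,dt'
\end{align*}
implies $\|B_S^\top\e^{At}Y\|\leq T\e^{3T}\zeta$ for $t\leq T$. Since $A$ is
symmetric, both $\lambda_{\min}(W_S)$ and $\tr(Y^\top W(p)Y)$, for
$p\in C_S$, are at most $T^3\e^{6T}\zeta^2$. This proves the first bound.
For $W(p)\succ O$, we also have
\begin{align*}
f_{\rm A}(p)\geq\tr\bigl((Y^\top W(p)Y)^{-1}\bigr)
\geq\frac{k^2}{T^3\e^{6T}\zeta^2}.
\end{align*}
Dividing by the upper bound in \eqref{eq:refA}, with $a=3$ and $n=12sk$,
proves the second.
\end{proof}

\end{document}
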